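# Lower bounds for filtering a linear constraint with three coefficients in presence of the `alldifferent`

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how far the filtering of a linear inequality can be strengthened by an `alldifferent` constraint over the same $n$ variables with interval domains. For unit coefficients, bound consistency on the conjunction takes $O(n\log n)$ time. Banković's algorithm accepts arbitrary coefficients in the same time, but gives up bound consistency. We show that the coefficients $1,2,3$ already form an obstacle. With any three fixed distinct coefficients, the conjunction simulates an `alldifferent` with arbitrary domains, with a logarithmic increase in size. It follows that bound consistency needs $n^{2-o(1)}$ time if the $k$-cycle hypothesis holds. Without any hypothesis, a CNF formula that establishes bound consistency by unit propagation needs size $2^{n^{1/6-o(1)}}$. For each fixed $0<\delta\le 1$, it needs size $2^{n^{\Omega(1)}}$ even to detect that the inequality is violated by more than $n^{2-\delta}$. For two non-negative coefficients, we give a formula of size polynomial in $n$ and the largest value.

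## 1. Introduction

Constraint solvers usually filter each global constraint on its own, and the constraints communicate only through the domains of their variables. More values can be pruned when two constraints are filtered together. A frequent pair consists of an `alldifferent` and a linear constraint $a_1x_1+\dots+a_nx_n\le c$.

Beldiceanu et al. [BCPR12] establish bound consistency on this pair in $O(n\log n)$ time when all coefficients are $1$. Banković [Ban16] allows arbitrary coefficients within the same time. For positive coefficients, his algorithm computes an *improved minimum* of the sum, which respects the `alldifferent` and the lower bounds of the variables, but ignores the upper bounds. Bound consistency is therefore lost. One may hope that a better greedy rule would recover it, at least for a few small coefficients. The following example shows what such a rule would have to deal with.

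**Example 1.1.** Let $x_1\in[1,3]$, $x_2\in[1,2]$ and $x_3\in[2,3]$ be pairwise distinct, and let $2x_1+x_2+3x_3\le 13$. The improved minimum is $11$. It is attained by $(1,3,2)$, which violates the upper bound of $x_2$. The `alldifferent` allows only $(1,2,3)$, $(3,1,2)$ and $(2,1,3)$, and the corresponding sums are $13$, $13$ and $14$. Thus $x_1$ behaves as if its domain were $\{1,3\}$. The inequality has made a hole in an interval.

We show that such holes can be placed so that they encode any bipartite graph. Let $A$ be any fixed set of three integers. We prove the following for coefficients in $A$ and interval domains within $\{1,\dots,n\}$.

- The conjunction simulates an `alldifferent` with arbitrary domains of total size $m$, using $O(m\log m)$ variables (Theorem 3.4).
- One run of a bound consistency algorithm on $O(m\log m)$ variables answers $m$ reachability queries in a directed graph with $m$ arcs (Theorem 4.1). Under the $k$-cycle hypothesis, no such algorithm runs in time $O(n^{2-\varepsilon})$. Standard flow methods take $O(n^2\log n)$ time, so the exponent is tight.
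- Unconditionally, the conjunction has no CNF decomposition of polynomial size, although each of its two parts has one. This remains true if the decomposition may miss violations of size up to $n^{2-\delta}$, for fixed $0<\delta\le1$, while the sum itself is only $O(n^2)$ (Theorem 4.3).

For decompositions with non-negative coefficients, three is the exact threshold (Theorem 5.1). All our bounds concern the worst case, and we report no experiments.

## 2. Background

An *instance* consists of integer variables $x_1,\dots,x_n$ with non-empty interval domains $[l_i,u_i]$ and the conjunction
$$\mathtt{alldifferent}(x_1,\dots,x_n)\ \wedge\ e\le c,\qquad e\equiv a_1x_1+\dots+a_nx_n .$$
It is an *$A$-instance* if all $a_i$ belong to $A$. A zero coefficient means that the variable occurs only in the `alldifferent`. The product of the domains is called the *box*. An *ad-assignment* is a tuple from the box with pairwise distinct entries, and a *solution* is an ad-assignment with $e\le c$. The least value of $e$ over the ad-assignments is denoted by $\mathrm{opt}$. To *establish bound consistency* means to report that there is no solution, or to shrink each interval to the least and the greatest value that its variable takes in a solution.

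Now fix $a_1,\dots,a_n$, $c$ and a largest value $d$. Let $\Phi$ be a CNF formula over the *domain literals* $x_i\le v$ and $x_i=v$, their negations, and any auxiliary variables. Its size is the number of occurrences of literals. A box within $\{1,\dots,d\}^n$ asserts every domain literal that is true throughout the box. We say that $\Phi$ *refutes* the box if unit propagation from these literals falsifies a clause. The formula is a *checker with error $E$* if

- it refutes no box that contains a solution, and
- it refutes every box that contains an ad-assignment and has $\mathrm{opt}>c+E$.

A formula on which unit propagation establishes bound consistency is, in particular, a checker with error $0$. Decompositions into constraints of bounded arity with explicitly listed domains can be translated into CNF with polynomial overhead [BKNW09].

Let $\mathrm{mon}(k)$ be the least size of a circuit of AND and OR gates that decides, from the $k^2$ edge indicators, whether a subgraph of $K_{k,k}$ has a perfect matching. We use the following result.

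**Theorem 2.1** (Cavalar et al. [CGR+25]). $\mathrm{mon}(k)\ge 2^{k^{1/3-o(1)}}$.

The *$k$-cycle hypothesis* [AHR+19] states that for every $\varepsilon>0$ there is a $k$ such that no algorithm, even a randomized one, detects a directed cycle of length $k$ in graphs with $m$ arcs in time $O(m^{2-\varepsilon})$. It is unproved, and only Corollary 4.2 depends on it.

## 3. Arbitrary domains from three coefficients

In this section we describe the simulation. We first give the construction and an example, and then prove its correctness.

The problem being simulated is an *assignment problem* $Q$ with variables $z_1,\dots,z_r$, values $1,\dots,r$ and *options* $1,\dots,m$, where $m\ge2$. Option $j$ belongs to one variable, offers it the value $\mathrm{val}(j)$, and has an integer cost $0\le w_j\le S$. The integer $S\ge1$ is called the *scale*. The options of each variable are numbered consecutively, in any order we like. We assume that every variable has an option and that every value is offered. A *matching* chooses one option for each variable so that the offered values are distinct. Its cost is the sum of the costs of the chosen options.

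### 3.1. The construction

Let $A=\{\alpha,\beta,\gamma\}$ with $\alpha<\beta<\gamma$, and put $p=\beta-\alpha$, $q=\gamma-\beta$ and $\mu=p+q\ge2$. We represent values by integer points $X=(\xi,\eta)$ of the plane. The *position* of $X$ is the value it represents, and its *potential* is an auxiliary quantity:
$$t(X)=p\xi-q\eta,\qquad g(X)=\beta\,t(X)+pq(\xi+\eta).$$
A point also has one *level* for each coefficient:
$$\ell_\alpha(X)=\xi,\qquad \ell_\beta(X)=\xi+\eta,\qquad \ell_\gamma(X)=\eta .$$
With $\kappa_\alpha=p\mu$, $\kappa_\beta=pq$ and $\kappa_\gamma=q\mu$, expanding both sides gives
$$a\cdot t(X)=g(X)-\kappa_a\,\ell_a(X)\qquad(a\in A).\tag{1}$$
Notice that each $\kappa_a$ is at least $pq$.

If every point is used exactly once, the potentials add up to a constant. A variable with coefficient $a$ then prefers the points of its interval with the highest level $\ell_a$. If these are the two ends, it behaves as a variable with two values. We will use trees of such variables to connect all options that offer the same value. There are four steps.

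*Step 1: registers and links.* We sort the options by radix sort. Let $b=\max(1,\lceil\log_2r\rceil)$, and write each $\mathrm{val}(j)-1$ with $b$ bits. In stage $0$, the options are listed as $1,\dots,m$. The list of stage $s=1,\dots,b$ is obtained from the previous one by moving the options whose $s$-th lowest bit is $0$ to the front, keeping the order within both groups. In stage $b$, the options with equal values are consecutive.

The option $j$ at place $i$ of stage $s$ is said to occupy the *register* $\rho_s(j)=sm+i$. The registers are thus $1,\dots,M$, where $M=(b+1)m$. For each $j$ and each $s\ge1$ we create one *link*. It is the pair
$$(\rho_{s-1}(j),\ \rho_s(j))\qquad\text{or}\qquad(-\rho_{s-1}(j),\ -\rho_s(j)),$$
according to whether the bit used in stage $s$ is $0$ or $1$.

*Of any two links, one is strictly smaller than the other in both coordinates.* This is clear for links with different signs or from different stages. For links with the same sign and stage, it holds because the order within each group is kept. We may therefore speak of the order of the links.

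*Step 2: points.* For $v\in\{\pm1,\dots,\pm M\}$ put $\bar v=4\mu M+\mu v$, so that
$$3\mu M\le \bar v\le5\mu M .\tag{2}$$
For a link $(u,v)$ put $\sigma_{uv}=\mu(\bar u+\bar v)$. We create three points for each such $v$ and two points for each link:

| point | $(\xi,\eta)$ | position |
|---|---|---|
| $L'_{uv}$ | $(\bar v,\ \sigma_{uv}-\bar v)$ | $-\mu\,(q\bar u+(q-1)\bar v)$ |
| $L_v$ | $(v,\ \bar v)$ | $pv-q\bar v$ |
| $F_v$ | $(v,\ -v)$ | $\mu v$ |
| $R_v$ | $(\bar v,\ v)$ | $p\bar v-qv$ |
| $R'_{uv}$ | $(\sigma_{uv}-\bar u,\ \bar u)$ | $\mu\,((p-1)\bar u+p\bar v)$ |

We then make two adjustments. First, all coordinates are multiplied by $S$. Second, for $1\le j\le m$, the coordinate $\eta$ of $F_j$ is decreased by $w_j$. We call $F_j$ the *port* of option $j$. After the adjustments, $\ell_\beta(F_j)=-w_j$.

*Step 3: edges.* We join the points by edges labelled with coefficients. Each register $v\in\{1,\dots,M\}$ contributes the path
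$$F_v\overset{\alpha}{\text{ — }}L_v\overset{\beta}{\text{ — }}R_v\overset{\gamma}{\text{ — }}F_{-v}\overset{\alpha}{\text{ — }}L_{-v}\overset{\beta}{\text{ — }}R_{-v}.$$
Each link $(u,v)$ contributes the path
$$L_u\overset{\gamma}{\text{ — }}R'_{uv}\overset{\beta}{\text{ — }}L'_{uv}\overset{\alpha}{\text{ — }}R_v .$$
Finally, if the registers $v$ and $v+1$ belong to stage $b$ and their options offer the same value, we add the edge $F_vF_{v+1}$ with label $\beta$.

The $b+1$ register paths of one option are joined in a chain by its $b$ link paths, so they form a tree. The edges of the last kind join the trees of the options with equal values, again in a chain. Hence the graph is a forest with one tree $\mathcal T_\nu$ for each value $\nu$ of $Q$. The ports in $\mathcal T_\nu$ are exactly those of the options that offer $\nu$.

*Step 4: variables.* The instance has three kinds of variables.

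- Each edge gives an *edge variable*. Its coefficient is the label of the edge, and its domain is the interval between the positions of the two ends.
- Each $z_i$ gives a variable $y_i$ with coefficient $\beta$. Its domain is the interval from the position of the first port of $z_i$ to that of the last one.
- Each integer between the least and the greatest position that is not the position of a point gives a *filler*. This is a variable with coefficient $\beta$ that is fixed to that integer.

The variables of the first two kinds are called *active*. Since the forest has $r$ trees, there are as many active variables as points. We will see that the positions are distinct, so there are as many variables as values. At the end, we shift all values so that they become $1,\dots,n$. This changes $e$ by a constant, and we ignore it in the rest of this section.

**Example 3.1.** Let $A=\{1,2,3\}$ and $S=1$. Suppose that $z_1$ and $z_2$ both have the values $1$ and $2$ as options, at no cost. Then $b=1$, $M=8$ and $\bar v=64+2v$. The links, in increasing order, are
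$$(-4,-8),\quad(-2,-7),\quad(1,5),\quad(3,6),$$
and stage $1$ contributes the edges $F_5F_6$ and $F_7F_8$. We obtain $y_1\in[2,4]$ and $y_2\in[6,8]$. The link $(1,5)$ gives three edge variables:

| edge | domain | coefficient |
|---|---|---|
| $L_1R'_{1,5}$ | $[-65,148]$ | $3$ |
| $R'_{1,5}L'_{1,5}$ | $[-132,148]$ | $2$ |
| $L'_{1,5}R_5$ | $[-132,69]$ | $1$ |

Each of these intervals contains most of the points, but only its two ends are used in an optimal ad-assignment.

*Complexity.* There are $P=6M+2bm$ points, where $M=O(m\log m)$. By (2), all positions have absolute value at most $10\mu^3MS$. For fixed $A$, the instance therefore has $n=O(SM)$ variables and is built in $O(SM)$ time.

### 3.2. Correctness of the construction

The first lemma determines the order in which the points appear.

**Lemma 3.2.** *The positions are distinct. From left to right, we meet the points $L'_{uv}$ in decreasing order of links, the points $L_v$ with $v$ decreasing, the points $F_v$ with $v$ increasing, the points $R_v$ with $v$ increasing, and the points $R'_{uv}$ in increasing order of links.*

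*Proof.* Consider the points before the adjustments. The position of $R_v$ is linear in $v$ with slope $p\mu-q>0$, and that of $L_v$ has slope $p-q\mu<0$. Along the order of links both $\bar u$ and $\bar v$ strictly increase, so $t(R'_{uv})$ strictly increases and $t(L'_{uv})$ strictly decreases. From (2), $\mu\ge2$ and $1\le p,q<\mu$, we obtain
$$t(L')\le-6q\mu M<t(L)<-2\mu M,\qquad |t(F)|\le\mu M,\qquad 2\mu M<t(R)<6p\mu M\le t(R')$$
for all points of the indicated kinds. This gives the stated order, and multiplication by $S$ preserves it. The second adjustment moves a port $F_j$ to the right by $qw_j<\mu S$. The point $F_{j+1}$ exists because $m<M$, and it was at distance $\mu S$, so it is not reached. ∎

The next lemma says that every edge variable prefers the ends of its interval.

**Lemma 3.3.** *The two ends of an edge with label $a$ have the same level $\ell_a$. Every point positioned strictly between them has a level $\ell_a$ that is smaller by at least $S$.*

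*Proof.* Consider again the points before the adjustments. The levels of the ends are read from Step 2, and the points between them are given by Lemma 3.2. In the table, $(u',v')$ ranges over the links smaller than $(u,v)$.

| edge | label | level of both ends | points in between, with their levels |
|---|---|---|---|
| $L_vF_v$ | $\alpha$ | $v$ | $L_i,F_i$ for $i<v$: $\ i$ |
| $F_{-v}R_v$ | $\gamma$ | $v$ | $F_i$ for $i>-v$: $\ -i$; and $R_i$ for $i<v$: $\ i$ |
| $L_vR_v$ | $\beta$ | $v+\bar v>0$ | $L_i,R_i$ for $i<v$: $\ i+\bar i$; and all $F_i$: $\ 0$ |
| $F_vF_{v+1}$ | $\beta$ | $0$ | none |
| $L_uR'_{uv}$ | $\gamma$ | $\bar u>M$ | $L_i$ for $i<u$: $\ \bar i$; all $F_i,R_i$: at most $M$; and $R'_{u'v'}$: $\ \overline{u'}$ |
| $L'_{uv}R_v$ | $\alpha$ | $\bar v>M$ | $L'_{u'v'}$: $\ \overline{v'}$; all $L_i,F_i$: at most $M$; and $R_i$ for $i<v$: $\ \bar i$ |
| $L'_{uv}R'_{uv}$ | $\beta$ | $\sigma_{uv}\ge12\mu M$ | $L'_{u'v'},R'_{u'v'}$: $\ \sigma_{u'v'}$; and all $L_i,F_i,R_i$: less than $6\mu M$ |

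In every row, the levels in the last column are integers smaller than the level of the ends. After multiplication by $S$, they are smaller by at least $S$. The second adjustment raises no level and leaves $\ell_\alpha$ unchanged. The only edge at a port $F_j$ is $L_jF_j$, whose label is $\alpha$. So the relevant levels of the ends of all edges are unchanged. ∎

We call an ad-assignment *proper* if every edge variable takes the position of one of the two ends of its edge. We can now prove the correctness of the simulation.

**Theorem 3.4.** *There is an integer $c_0$, computable along with the instance, such that the following hold.*

1. *In every ad-assignment, each $y_i$ takes the position of the port of an option of $z_i$.*
2. *Reading off these options is a bijection from the proper ad-assignments to the matchings of $Q$. A matching of cost $w$ corresponds to an ad-assignment with $e=c_0+pq\,w$.*
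3. *Every ad-assignment that is not proper has $e\ge c_0+pq\,S$.*

*Proof.* The fillers occupy all values that are not positions of points. Hence, in an ad-assignment, the active variables take the points, each point exactly once. By Lemma 3.2, the only points in the domain of $y_i$ are the ports of $z_i$. This proves the first claim.

Let $c_0$ be the contribution of the fillers to $e$, plus the sum of the potentials of all points, minus the sum over all edges of $\kappa_a\ell_a(X)$, where $a$ is the label and $X$ is an end of the edge. Let $j(i)$ be the option whose port is taken by $y_i$. Summing (1) over the active variables gives
$$e=c_0+pq\sum_{i=1}^r w_{j(i)}+\sum_{\text{edges}}\kappa_a\bigl(\ell_a(\text{an end})-\ell_a(\text{the point taken})\bigr).$$
By Lemma 3.3, a term of the last sum is $0$ if the edge variable takes an end, and at least $pqS$ otherwise. This proves the third claim and the formula in the second.

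In a proper ad-assignment, the edge variables of $\mathcal T_\nu$ take all points of $\mathcal T_\nu$ except one, and no other edge variable takes a point of this tree. The remaining point is taken by some $y_i$, so it is the port of an option that offers $\nu$. Thus every value of $Q$ is chosen exactly once, and we have a matching.

Conversely, a matching chooses exactly one port in each tree. Take it as the root. The edges at the root must take their other ends, and continuing outwards, every edge must take the end farther from the root. This gives exactly one proper ad-assignment. ∎

In particular, let $0\le\Delta<S$ and $c=c_0+pq\Delta$. Then the solutions of the instance correspond bijectively to the matchings of cost at most $\Delta$. The case of zero costs and $S=1$ is an `alldifferent` with arbitrary domains and as many values as variables.

## 4. Lower bounds

Throughout this section, $A$ is a fixed set of three integers. Besides $\{1,2,3\}$, this covers $\{0,1,2\}$, that is, a sum with coefficients $1$ and $2$ over some of the variables of an `alldifferent`. This is the shape of the constraints in the *crypto* problem of [Ban16]. It also covers $\{-1,0,1\}$.

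### 4.1. Filtering algorithms

In the *multiple reachability problem* we are given a directed graph and a list of pairs of vertices $(s_j,s'_j)$. For each pair, we must decide whether there is a path from $s_j$ to $s'_j$. The size of the input is the total number of vertices, arcs and pairs.

**Theorem 4.1.** *Suppose that bound consistency can be established in time $\tau(n)$ on $A$-instances with $n$ variables and domains within $\{1,\dots,n\}$, where $\tau$ is non-decreasing. Then multiple reachability on inputs of size $m$ can be solved in time $\tau(O(m\log m))+O(m\log m)$.*

*Proof.* We form an assignment problem with one variable and one value for each vertex and for each pair.

- The variable of a vertex $v$ is offered $v$, every out-neighbour of $v$, and every pair $j$ with $s'_j=v$. These options have cost $0$.
- The variable of a pair $j$ is offered first $j$, at cost $0$, and then $s_j$, at cost $1$.

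A matching is a permutation of the set of vertices and pairs, and the identity is a matching of cost $0$.

Suppose that a matching of cost at most $1$ sends $j$ to $s_j$. Then it fixes all other pairs, so its cycle through $j$ has the form $j\to s_j\to\dots\to s'_j\to j$, where the middle part is a path in the graph. Conversely, a simple path from $s_j$ to $s'_j$ gives such a cycle. Fixing all other elements gives a matching of cost $1$.

Apply Theorem 3.4 with $S=2$ and $c=c_0+pq$. The instance has $O(m\log m)$ variables and has a solution. The upper bound of the variable $y_j$ of pair $j$ is the position of the port of its second option. This bound is kept by bound consistency exactly when $s'_j$ is reachable from $s_j$. ∎

**Corollary 4.2.** *Under the $k$-cycle hypothesis, bound consistency on these instances cannot be established in time $O(n^{2-\varepsilon})$ for any $\varepsilon>0$.*

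*Proof.* We use colour coding [AYZ95]. Colour the vertices independently and uniformly with $1,\dots,k$, and keep the arcs from colour $i$ to colour $i+1$ for $i<k$. For each original arc $(u,v)$ from colour $k$ to colour $1$, ask whether $u$ is reachable from $v$. A positive answer exhibits a $k$-cycle. A given $k$-cycle produces a positive answer with probability at least $k^{-k}$, so a number of repetitions depending only on $k$ suffices. By Theorem 4.1, every fixed $k$ would be handled in time $O(m^{2-\varepsilon/2})$, for $\varepsilon\le1$, which we may assume. ∎

*Tightness.* The exponent $2$ is attained by a routine adaptation of Régin's flow method [Rég02], which we include for comparison. For each $a\in A$, take a balanced binary tree with leaves $1,\dots,n$, directed towards the leaves. Join its leaf $v$ to a node for the value $v$ by an arc of cost $av$. Join each variable to the $O(\log n)$ nodes of the tree of its coefficient whose leaves partition its domain. All other costs are $0$ and all capacities are unbounded. Each variable supplies one unit, and each value demands one.

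This network has $O(n)$ nodes and $O(n\log n)$ arcs, and $n$ shortest path computations find an optimal flow or show that none exists. For $v\in[l_i,u_i]$, the least value of $e$ subject to $x_i=v$ is $\mathrm{opt}+a_iv$ plus the residual distance from the value $v$ to $x_i$. One more shortest path computation for each variable gives all these distances. With node potentials and Fibonacci heaps, the total time is $O(n^2\log n)$.

### 4.2. Decompositions

The following theorem uses no hypothesis. Its second part also applies to methods that, like the improved minimum, do not aim at full bound consistency.

**Theorem 4.3.** *Let $d=n$ be sufficiently large.*

1. *There are $a_1,\dots,a_n\in A$ and $c$ for which every checker with error $0$ has size at least $2^{n^{1/6-o(1)}}$.*
2. *For every fixed $0<\delta\le1$, there are $a_1,\dots,a_n\in A$ and $c$ for which every checker with error $n^{2-\delta}$ has size at least $2^{n^{\delta/18-o(1)}}$.*

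*Proof.* We first encode the subgraphs of $K_{k,k}$ by boxes. Consider the assignment problem with variables $z_i$ and $z_{ij}$, and values $j$ and $\langle i,j\rangle$, for $1\le i,j\le k$. The variable $z_i$ is offered all values $\langle i,j\rangle$ at cost $0$. The variable $z_{ij}$ has three options, in this order:
$$\langle i,j\rangle\text{ at cost }0,\qquad j\text{ at cost }S,\qquad j\text{ at cost }0 .$$
In a matching, each $z_i$ takes some $\langle i,f(i)\rangle$, which forces $z_{i f(i)}$ to take $f(i)$. Hence $f$ is a permutation, and all other $z_{ij}$ take $\langle i,j\rangle$. Conversely, every permutation gives a matching, with a free choice between the second and the third option of each $z_{if(i)}$.

Apply the construction of Section 3 to this problem, which has $4k^2$ options. It yields $P=\Theta(k^2\log k)$ points, independently of $S$, and $n_0=O(SP)$ variables. For a subgraph $G$ of $K_{k,k}$, obtain the box $B_G$ by lowering the upper bound of $y_{ij}$ to its second port whenever the edge $ij$ is missing from $G$. By Theorem 3.4, every $B_G$ contains an ad-assignment, and
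$$\mathrm{opt}=c_0\ \text{ if $G$ has a perfect matching},\qquad \mathrm{opt}\ge c_0+S\ \text{ otherwise}.\tag{3}$$

Next, suppose that a formula of size $s$ refutes $B_G$ exactly when $G$ has no perfect matching. We turn it into a monotone circuit, following [BKNW09]. Let the input $\omega_{ij}$ be $1$ when the edge $ij$ is missing. A literal $\lambda$ is asserted by $B_G$ always, never, or exactly when one particular $\omega_{ij}$ is $1$. Let $U_0(\lambda)$ be the corresponding constant or input, and put
$$U_{h+1}(\lambda)=U_h(\lambda)\ \vee\bigvee_{C\ni\lambda}\ \bigwedge_{\lambda'\in C\setminus\{\lambda\}}U_h(\neg\lambda'),$$
where $C$ ranges over the clauses. At most $2s$ literals are involved, so these values stabilize after $2s$ rounds. Unit propagation falsifies a clause exactly when $\bigvee_C\bigwedge_{\lambda\in C}U_{2s}(\neg\lambda)$ holds. This is a monotone circuit of size $O(s^3)$. Exchanging AND with OR, and $0$ with $1$, gives a monotone circuit that decides from the edge indicators whether $G$ has a perfect matching. By Theorem 2.1,
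$$s=\Omega\bigl(\mathrm{mon}(k)^{1/3}\bigr)\ge2^{k^{1/3-o(1)}}.\tag{4}$$

For the first claim, take $S=1$, $c=c_0$, and the largest $k$ with $n_0\le n$. Then $k=n^{1/2-o(1)}$. Add fillers for the values $n_0+1,\dots,n$, and add their contribution to $c$. Now (3) and (4) give the bound.

For the second claim, we enlarge the gap in (3). Put $a^*=\max_{a\in A}|a|$ and $S=4a^*P$, so that $n_0=O(P^2)$. Let $T$ be a positive integer. Replace each value $v$ by the *block* of values $T(v-1)+o$, with *offsets* $1\le o\le T$. Replace each active variable by $T$ copies with the same coefficient, whose domain is the union of the blocks of its domain. Replace each filler by $T$ fillers that occupy its block. Denote the new sum by $e'$ and its minimum by $\mathrm{opt}'$.

Given an ad-assignment of the new instance, join each original variable to the blocks taken by its copies. This is a $T$-regular bipartite multigraph. By König's theorem, it splits into $T$ perfect matchings, which are ad-assignments $\mathbf x^1,\dots,\mathbf x^T$ of the original box. Therefore
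$$e'=T\sum_{h=1}^Te[\mathbf x^h]+K+\theta .$$
Here $K$ is a constant independent of $G$ and of the assignment. The term $\theta$ is the contribution of the offsets of the active copies, so $|\theta|\le a^*PT^2$. Conversely, every original ad-assignment can be repeated $T$ times. It follows that
$$\bigl|\mathrm{opt}'-T^2\,\mathrm{opt}-K\bigr|\le a^*PT^2 .$$
Put $c=T^2c_0+K+a^*PT^2$. By (3), we have $\mathrm{opt}'\le c$ if $G$ has a perfect matching, and $\mathrm{opt}'\ge c+2a^*PT^2>c+PT^2$ otherwise. Each new domain still depends on at most one $\omega_{ij}$. So (4) applies to every checker with error $PT^2$.

It remains to choose the parameters. Take the largest $k$ with $P\le\varepsilon_0n^{\delta/3}$, where $\varepsilon_0>0$ is a small constant depending on $A$. Then $k=n^{\delta/6-o(1)}$ and $n_0\le n$. Take $T=\lfloor n/n_0\rfloor$, and pad with fillers as before. We have
$$PT^2\ge\frac{Pn^2}{4n_0^2}=\Omega(n^2/P^3),$$
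which is at least $n^{2-\delta}$ if $\varepsilon_0$ is small enough. The bound now follows from (4). ∎

*Size of the error.* Since $|e|\le a^*n^2$, an error of $2a^*n^2$ is achieved by a trivial formula. Thus checkers of polynomial size cannot improve the exponent of the trivial error.

## 5. Two coefficients

We now show that Theorem 4.3 fails with one coefficient fewer.

**Theorem 5.1.** *If the coefficients are non-negative and take at most two values, there is a CNF formula of size polynomial in $n$ and $d$ on which unit propagation establishes bound consistency, for every box within $\{1,\dots,d\}^n$.*

*Proof.* Let the coefficients lie in $\{\alpha,\beta\}$ with $0\le\alpha<\beta$. Let $V$ be the set of all variables and $Y$ the set of those with coefficient $\beta$. Then $e=\alpha\Sigma_V+(\beta-\alpha)\Sigma_Y$, where $\Sigma_V$ and $\Sigma_Y$ are the plain sums over these sets. We minimize the two sums separately.

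Call an ad-assignment *compact* if no variable can be moved to a smaller unused value in its domain. In any ad-assignment, and for any $0\le s\le t$, at least $|\{i:l_i>s\}|-(t-s)$ variables exceed $t$. In a compact one, equality holds when $s$ is the largest unused value not exceeding $t$, or $0$ if there is none. Indeed, the variables that exceed $s$ are then exactly those with $l_i>s$, and $t-s$ of them lie in $(s,t]$. Hence every compact ad-assignment minimizes $\Sigma_V$, and the minimum is
$$W_V=\sum_{t=0}^{d-1}\ \max_{0\le s\le t}\bigl(|\{x_i\in V:l_i>s\}|-(t-s)\bigr).\tag{5}$$
Any ad-assignment can be made compact by lowering values. So, whenever an ad-assignment exists, $\mathrm{opt}=\alpha W_V+(\beta-\alpha)\min\Sigma_Y$.

To find $\min\Sigma_Y$, let $H(t)$ be the number of variables of $Y$ that exceed $t$, so that $\Sigma_Y=\sum_{t=0}^{d-1}H(t)$. Let $N_Y(s,t)$ count the variables of $Y$ whose domains lie within $(s,t]$, and let $N_{V\setminus Y}(s,t)$ count the other such variables. An integer function $H$ comes from an ad-assignment if and only if $H(0)=|Y|$, $H(d)=0$ and
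$$N_Y(s,t)\ \le\ H(s)-H(t)\ \le\ t-s-N_{V\setminus Y}(s,t)\qquad(0\le s<t\le d).\tag{6}$$
Necessity is clear. Conversely, by (6) every step $H(t-1)-H(t)$ is $0$ or $1$, so $H$ describes a set of $|Y|$ values. The inequalities are Hall's conditions, for interval domains, for matching $Y$ into this set and $V\setminus Y$ into its complement.

Start from $H=0$, and repeatedly raise its entries by the rules
$$H(s)\ge H(t)+N_Y(s,t),\qquad H(t)\ge H(s)-(t-s)+N_{V\setminus Y}(s,t).$$
The current function stays below every solution of the system. So if $H(d)$ exceeds $0$, or any entry exceeds $|Y|$, there is no ad-assignment. Otherwise the process ends with the pointwise least solution, where $H(0)=|Y|$ because $N_Y(0,d)=|Y|$. This solution gives $\min\Sigma_Y$.

All these quantities are integers of polynomial magnitude. They are obtained from the asserted literals $x_i>s$ and $x_i\le t$ by counting, sums, maxima and shifts by constants. Introduce a Boolean variable for each statement "this quantity is at least $h$", including the partial counts and sums. The computation then becomes polynomially many implications. Add implications that derive a variable $\mathit{fail}$ if $H(d)\ge1$, if some $H(t)>|Y|$, or if $\alpha W_V+(\beta-\alpha)\sum_tH(t)>c$. Forward chaining derives $\mathit{fail}$ exactly when the box has no solution.

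We finish by probing, as in [BKNW09]. Take one copy of these implications with the clause $\neg\mathit{fail}$. For each $i$ and $v$, take another copy in which the literals $x_i\le t$ for $t\ge v$ are treated as true, and in which $\mathit{fail}$ implies $x_i>v$. Take the symmetric copies for the upper bounds. Unit propagation then detects inconsistency and removes all unsupported values at both ends of each domain.

Nothing else is removed. Given a solution, set the domain literals accordingly, and set each copy by forward chaining. In a probing copy, either the assumption is already true, so $\mathit{fail}$ is not derived, or the conclusion is true. Hence all clauses are satisfied. ∎

Together, Theorems 4.3 and 5.1 give a dichotomy. *For a finite set $A$ of non-negative integers, bound consistency on $A$-instances has CNF decompositions of size polynomial in $n$ and $d$ if and only if $|A|\le2$.*

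*The improved minimum.* Let the coefficients be positive. Number the variables in the priority order of the greedy algorithm of [Ban16], so that $a_1\ge\dots\ge a_n$, and put $a_{n+1}=0$ and $V_j=\{x_1,\dots,x_j\}$. That algorithm gives each value to the available variable of highest priority. With the upper bounds ignored, its assignment is therefore compact on every $V_j$. The improved minimum thus equals $\sum_j(a_j-a_{j+1})W_{V_j}$, with $d+n$ in place of $d$ in (5).

For bounded positive coefficients, this is again computed by polynomially many implications. So the improved minimum belongs to the class of methods covered by Theorem 4.3. With three coefficients, no refinement of it within that class has worst-case error $n^{2-\delta}$.

## 6. Related work

The closest works are [BCPR12] and [Ban16], discussed in the introduction. Régin [Rég02] establishes hyper-arc consistency on the more general cardinality constraint with costs. These papers give algorithms. We know of no earlier lower bound for bound consistency on the conjunction studied here. In scheduling terms, our instances consist of unit jobs with time windows on one machine, with a bound on the total weighted completion time and only three distinct weights.

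Bessiere et al. [BKNW09] discovered the connection between CNF decompositions and monotone circuits, and used it to rule out small decompositions of hyper-arc consistency for the `alldifferent`. Their argument needs domains with arbitrary holes. On intervals, the `alldifferent` has a polynomial decomposition [BKN+09], and so does a linear inequality with small coefficients, through partial sums. Our contribution is to obtain the holes from the interaction of these two constraints.

The circuit bound that we use is due to Cavalar et al. [CGR+25], who strengthened a result of Razborov. Any better bound on $\mathrm{mon}(k)$ carries over through (4). For instance, the bound $2^{\Omega(\sqrt k)}$ quoted in [Kar26] changes the exponents in Theorem 4.3 to $1/4$ and $\delta/12$.

Several ingredients come from elsewhere. The potentials in (1) are dual variables of the classical assignment problem. Routing a graph through a constant number of order-preserving maps, with logarithmically many subdivisions per edge, is known from stack and queue layouts [DW05]. What is specific to our construction is the arrangement of points that realizes such a routing with three coefficients and a linear range of values. Lower bounds for many distance queries, based on cycle and clique detection, were studied in [DJVW22]. The system (6) is close to the one used for two overlapping `alldifferent` constraints in [BKN+10].

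## 7. Conclusions

We have shown that one linear inequality with three distinct coefficients removes the advantage that interval domains give to the `alldifferent`. Under the $k$-cycle hypothesis, the $O(n\log n)$ algorithm of [Ban16] cannot be upgraded to bound consistency without becoming essentially quadratic, even for the coefficients $1,2,3$. Unconditionally, no CNF decomposition of polynomial size detects all violations larger than $n^{2-\delta}$. For non-negative coefficients, the passage from two coefficients to three is exactly where polynomial decompositions of bound consistency cease to exist. Our results do not cover two coefficients of opposite signs.

## References

- [AHR+19] B. Ancona, M. Henzinger, L. Roditty, V. Vassilevska Williams, N. Wein. Algorithms and hardness for diameter in dynamic graphs. *ICALP*, 2019. arXiv:1811.12527.
- [AYZ95] N. Alon, R. Yuster, U. Zwick. Color-coding. *Journal of the ACM* 42(4), 1995.
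- [Ban16] M. Banković. Solving finite-domain linear constraints in presence of the alldifferent. *Logical Methods in Computer Science* 12(3:5), 2016.
- [BCPR12] N. Beldiceanu, M. Carlsson, T. Petit, J.-C. Régin. An $O(n\log n)$ bound consistency algorithm for the conjunction of an alldifferent and an inequality between a sum of variables and a constant, and its generalization. *ECAI*, 2012.
- [BKN+09] C. Bessiere, G. Katsirelos, N. Narodytska, C.-G. Quimper, T. Walsh. Decompositions of all different, global cardinality and related constraints. *IJCAI*, 2009.
- [BKN+10] C. Bessiere, G. Katsirelos, N. Narodytska, C.-G. Quimper, T. Walsh. Propagating conjunctions of AllDifferent constraints. *AAAI*, 2010.
- [BKNW09] C. Bessiere, G. Katsirelos, N. Narodytska, T. Walsh. Circuit complexity and decompositions of global constraints. *IJCAI*, 2009. arXiv:0905.3757.
- [CGR+25] B. Cavalar, M. Göös, A. Riazanov, A. Sofronova, D. Sokolov. Monotone circuit complexity of matching. arXiv:2507.16105, 2025.
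- [DJVW22] M. Dalirrooyfard, C. Jin, V. Vassilevska Williams, N. Wein. Approximation algorithms and hardness for $n$-pairs shortest paths and all-nodes shortest cycles. *FOCS*, 2022.
- [DW05] V. Dujmović, D. R. Wood. Stacks, queues and tracks: layouts of graph subdivisions. *Discrete Mathematics and Theoretical Computer Science* 7, 2005.
- [Kar26] G. Kardeş. Nearly optimal negation bounds for monotone Boolean functions. arXiv:2612.00464, 2026.
- [Rég02] J.-C. Régin. Cost-based arc consistency for global cardinality constraints. *Constraints* 7, 2002.
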